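# A square-root law for the number of scenarios in random robust knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario-relaxation algorithms solve a robust knapsack problem on a growing subset of its scenarios. We ask how large this subset becomes, and how large it has to be. We consider $n$ random items whose profit-to-weight ratio has a smooth positive density, and $m$ scenarios that multiply all profits and weights by independent bounded factors. The data have an inverse-polynomial precision of $1/n$ or finer, and $m$ lies between a constant times $\sqrt n$ and $\exp(n^{o(1)})$. For absolute robustness, min-max regret and min-max relative regret, we determine up to a factor $1+o(1)$ the smallest number of scenarios that reproduces the optimal value, with high probability. When $m/\sqrt n\to\infty$, this number is $\kappa\sqrt{2n\ln(m/\sqrt n)}$ for an explicit constant $\kappa$. The algorithm that adds the most violated scenarios attains the minimum asymptotically.

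**Keywords:** knapsack problem; robustness; scenario-relaxation algorithm; probabilistic analysis; sample size.

## 1. Introduction

Uncertain profits and weights are often described by a long list of scenarios. The resulting robust knapsack problem is strongly NP-hard, and its linear formulation has two constraints per scenario. A common remedy is to solve the problem for a few scenarios, add those under which the solution performs badly, and repeat. Talla Nobibon and Leus [1] develop such a *scenario-relaxation algorithm* for three robustness criteria and test it on random instances with up to 10 000 items and 10 000 scenarios. They find it most useful when the scenario set is very large. They also find a capacity of 40% of the total weight much harder than one of 80%.

These observations lead to two questions. How many scenarios does the algorithm collect on such instances? Could a better selection rule manage with fewer?

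We answer both for the generator of [1] with a finer rounding of the data, and for a family of generators containing it. The assumptions, given in Section 2, are a smooth distribution of the items, independent bounded perturbations, and a number $m$ of scenarios with $\sqrt n=O(m)$ and $\ln m=n^{o(1)}$. We define an explicit number $J^*$ and prove that, with high probability, the algorithm stops with $(1+o(1))J^*$ scenarios, while no set of $(1-\varepsilon)J^*$ scenarios gives the right optimal value (Theorem 6.3). If $m/\sqrt n\to\infty$, then

$$J^*\sim(\kappa_v+\kappa_a)\sqrt{2n\ln(m/\sqrt n)},$$

where $\kappa_v$ and $\kappa_a$ account for the profits and the weights. For the generator and the absolute robustness criterion, the constant is about 5.7 times larger at 40% capacity than at 80% when profits and weights vary equally. In the same model, we show that a single relaxation suffices if its scenarios are chosen by a simple score, and that order $\sqrt n$ sampled scenarios give any fixed probability of feasibility under a new scenario.

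The square root has a short informal explanation. Faced with $j$ scenarios, a solution can exchange about $n/\sqrt j$ items of nearly critical ratio and gain about $n/j$ in each of these scenarios. The scenarios themselves differ by about $\sqrt n$. The two effects balance at $j\approx\sqrt n$.

Section 2 describes the model and Section 3 discusses related work. Section 4 assigns scores to the scenarios, and Section 5 expresses the relaxations in terms of these scores. The main results are in Section 6. We evaluate the constants in Section 7 and conclude in Section 8.

## 2. Problem statement

There are $n$ items and a set $S$ of $m$ scenarios. We write $t_+=\max\{t,0\}$. The following assumptions hold throughout.

**(A1)** The nominal pairs $(v_i,a_i)\in(0,1]^2$ are independent copies of a pair $(v,a)$. The function $\varphi(\beta)=\mathbb E(v-\beta a)_+$ has a positive, locally Lipschitz second derivative on $(0,\infty)$.

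**(A2)** Scenario $s$ has profits $v_i^s=v_i(1+u_i^s)$ and weights $a_i^s=a_i(1+w_i^s)$. The $u_i^s$ and $w_i^s$ are copies of variables $u$ and $w$, independent of each other and of the nominal data. Both $u$ and $w$ have mean zero, positive variance, and absolute value at most $\sigma<1$.

**(A3)** The instance consists of these numbers rounded down to multiples of $1/R$, for an integer $R$ with $n\le R\le n^{O(1)}$. The capacity $b$ is $\theta$ times the smallest total rounded weight of a scenario, where $\theta\in(0,1)$.

**(A4)** The distributions and $\theta$ are fixed, $n\to\infty$, $\sqrt n=O(m)$ and $\ln m=n^{o(1)}$.

The generator of [1] uses uniform distributions, which satisfy (A1) and (A2), but it has only 100 nominal values. Assumption (A3) lets that range grow with $n$. Our theorems do not cover a fixed range with $n\to\infty$, where positive fractions of the items share the same ratio.

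Let $V,A$ be the nominal vectors, $V^s,A^s$ those of scenario $s$, and $\hat V^s,\hat A^s$ their rounded versions. Rounding changes the profit or weight of any solution by at most 1. Let $F_s^*$ be the optimal value of the ordinary knapsack problem with data $\hat V^s,\hat A^s,b$. The three criteria correspond to

$$f_s(X)=\hat V^s\cdot X,\qquad f_s(X)=\hat V^s\cdot X-F_s^*,\qquad f_s(X)=\hat V^s\cdot X/F_s^*,$$

for absolute robustness, regret and relative regret, respectively. For a non-empty $\Omega\subseteq S$, the *relaxation* is

$$\mathrm{opt}(\Omega)=\max\Big\{\min_{s\in\Omega}f_s(X)\ :\ X\in\{0,1\}^n,\ \hat A^s\cdot X\le b\ \ \forall s\in\Omega\Big\}.$$

We call $\Omega$ *sufficient* if $\mathrm{opt}(\Omega)=\mathrm{opt}(S)$, and let $J_{\min}$ be the smallest size of a sufficient set.

**Algorithm 1** (scenario relaxation, with a fixed integer $k\ge1$)

1. Start from any non-empty set $\Omega$ of at most $k$ scenarios, possibly chosen after inspecting the instance.
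2. Compute an optimal solution $X$ of the relaxation.
3. If some scenarios have $\hat A^s\cdot X>b$, add the $k$ most violated ones and go to 2 (an iteration of type $a$).
4. If some scenarios have $f_s(X)<\mathrm{opt}(\Omega)$, add the $k$ most violated ones and go to 2 (an iteration of type $v$).
5. Return $X$.

If fewer than $k$ scenarios are violated, all of them are added. Ties between scenarios are broken by index, and the solution in step 2 is any deterministic function of the relaxation. This is Algorithm 1 of [1] with tolerance zero and without the dominance filter; the first implementation there has $k=2$. Let $J_{\rm alg}$ be the final size of $\Omega$. The final set is sufficient, so $J_{\min}\le J_{\rm alg}$.

We put $L=\ln(nm)=n^{o(1)}$. The symbols $c,C$ denote positive constants, and $\tilde O$ hides a fixed power of $L$. "Whp" means with probability tending to one. Norms are Euclidean.

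## 3. Literature review

Scenario relaxation for regret criteria is due to Assavapokee et al. [2]. The generator of [1] extends those of Taniguchi et al. [3] and Sbihi [4]. Goerigk and Kurtz [5] study the choice of a given number of scenarios that make the relaxation strongest. They prove that this is NP-hard and predict good scenarios by machine learning. None of these papers determines how many scenarios are needed on random instances.

The closest quantitative results come from sampled optimization. Calafiore and Campi [6] bound the number of support constraints of a convex program by its number of variables. The structural refinements in [7, 8] give no sublinear bound when every coefficient of a constraint is perturbed independently. Garatti and Campi [9] relate the observed number of support constraints to the probability of violating a new constraint, without predicting that number. For problems with $n$ binary variables, Luedtke and Ahmed [10] show that $O(n/\alpha)$ samples give violation probability at most $\alpha$. These results hold for arbitrary distributions. Under (A1)–(A4) we obtain the order $\sqrt n$, with a matching lower bound and the leading constant.

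That good knapsack solutions differ from the greedy one mainly on items of small reduced cost is the core concept of Balas and Zemel [11]. Dyer and Frieze [12] and Borst et al. [13] use reduced costs to analyze random integer programs with few constraints; in [13], their number is $O(n^{2/9})$. We also borrow two techniques from statistics. One is the quadratic expansion of a convex sum of piecewise linear terms, as in Pollard [14]. The other is the leave-one-out argument, used for example by El Karoui et al. [15].

## 4. Scores of the scenarios

### 4.1 The constants

Define
$$\varphi_1(\beta)=\mathbb E\big(v(1+u)-\beta a(1+w)\big)_+=\mathbb E\Big[(1+u)\,\varphi\Big(\beta\,\frac{1+w}{1+u}\Big)\Big].$$
This function also has a positive continuous second derivative. We have $-\varphi'(\beta)=\mathbb E[a\mathbf 1_{v>\beta a}]$, and the analogous formula holds for $\varphi_1$ with the perturbed data. Both $-\varphi'$ and $-\varphi_1'$ decrease from $\mathbb Ea$ to 0, so there are unique $\lambda,\lambda_1>0$ with
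$$-\varphi'(\lambda)=-\varphi_1'(\lambda_1)=\theta\,\mathbb Ea .$$

The criterion enters through one number $\omega$. We set $\omega=0$ for absolute robustness, $\omega=1$ for regret, and
$$\omega=\frac{\varphi(\lambda)+\lambda\theta\,\mathbb Ea}{\varphi_1(\lambda_1)+\lambda_1\theta\,\mathbb Ea}$$
for relative regret. With $\pi=(v(1+u)-\lambda_1a(1+w))_+$, let
$$Y^v=\omega\big(\pi-\mathbb E[\pi\mid v,a]\big)-vu\,\mathbf 1_{v>\lambda a},\qquad Y^a=\lambda aw\,\mathbf 1_{v>\lambda a}.$$
Let $D_v,D_a$ be their standard deviations and $\varrho$ their correlation.

**Lemma 4.1.** *We have $D_v,D_a>0$ and $\varrho<1$.*

**Proof:** By (A1), the ratio $v/a$ exceeds any given constant with positive probability. When it is large enough, $Y^v=(\omega-1)vu-\omega\lambda_1aw$ and $Y^a=\lambda aw$. Given such $(v,a)$, both variables have positive variance and their covariance is at most zero. Hence neither vanishes, and $Y^v$ is not a positive multiple of $Y^a$. □

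The index $\tau$ ranges over the two types $v$ and $a$. Put
$$h=\lambda^2\varphi''(\lambda),\qquad K_v=nh\,\mathbb Eu^2,\qquad K_a=nh\,\mathbb Ew^2,\qquad \kappa_\tau=\frac{K_\tau}{nD_\tau}.$$
Let $(Z_v,Z_a)$ be jointly normal with standard marginals and correlation $\varrho$. Write $G(t)=\mathbb P(Z_v>t)$ and $e(t)=\mathbb E(Z_v-t)_+$. We define $t_\tau$ and $J^*$ by
$$m\,e(t_\tau)=\kappa_\tau\sqrt n,\qquad J^*=m\,\mathbb P(Z_v>t_v\text{ or }Z_a>t_a).\tag{1}$$

### 4.2 A common form for the three criteria

Let $r_i=v_i-\lambda a_i$ be the reduced cost of item $i$, and let $X^0$ select the items with $r_i>0$. Let $\pi_i^s=(v_i^s-\lambda_1a_i^s)_+$ and $\bar\pi_i=\mathbb E[\pi_i^s\mid v_i,a_i]$. Define
$$B=\lambda b+\sum_i(r_i)_+,\qquad \bar F=\lambda_1b+\sum_i\bar\pi_i,\qquad d=\lambda(b-A\cdot X^0),\qquad \delta_s=\omega\sum_i(\pi_i^s-\bar\pi_i).$$
The *scores* of scenario $s$ are
$$g_s^v=\delta_s-(V^s-V)\cdot X^0,\qquad g_s^a=\lambda(A^s-A)\cdot X^0 .$$
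They are sums of $n$ copies of $Y^v$ and $Y^a$. Given the nominal data, the pairs $(g_s^v,g_s^a)$ are independent and identically distributed. By Hoeffding's inequality, whp
$$|b-\theta n\mathbb Ea|,\ |d|,\ |\delta_s|,\ |g_s^\tau|\ \le\ M:=C\sqrt{nL}\qquad\text{for all }s,\tau.\tag{2}$$

We normalize the objective by putting $\tilde f_s=f_s$, $\tilde f_s=f_s+\bar F$ and $\tilde f_s=\bar Ff_s$ for the three criteria, respectively. This changes no decision of the algorithm. Let $z(\Omega)$ be the normalized value of $\mathrm{opt}(\Omega)$, and let $y_s(X)=V^s\cdot X-\delta_s$.

**Lemma 4.2.** *Whp, for all $s$ and $X$,*
$$|\tilde f_s(X)-y_s(X)|\le\tilde O(n^{-1/2})\big(\sqrt n+|y_s(X)-B|\big).$$

**Proof:** We first show that
$$F_s^*=\lambda_1b+\sum_i\pi_i^s+O(L^2).\tag{3}$$
The upper bound is the Lagrangian bound, since a feasible solution has $A^s\cdot X\le b+1$.

For the lower bound, let $I_\pm$ contain the items with $v_i^s>(\lambda_1\pm L/\sqrt n)a_i^s$. The expected weight of $I_\pm$ under $A^s$ is $\theta n\mathbb Ea\mp\Theta(L\sqrt n)$. By Hoeffding's inequality and (2), whp for every $s$, the weights of $I_+$ and $I_-$ enclose $b$ and differ by $O(L\sqrt n)$. Choose $I$ with $I_+\subseteq I\subseteq I_-$ and weight in $[b-2,b]$. Its profit falls short of $\lambda_1b+\sum_i\pi_i^s$ by at most
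$$2\lambda_1+\sum_{i\in I_-\setminus I_+}|v_i^s-\lambda_1a_i^s|=O(L^2).$$
This proves (3), which settles the regret criterion. Absolute robustness is immediate.

For relative regret,
$$\tilde f_s(X)=\hat V^s\cdot X-\omega(F_s^*-\bar F)-(f_s(X)-\omega)(F_s^*-\bar F).$$
By (3), the first two terms equal $y_s(X)+O(L^2)$. Hoeffding's inequality and the choice of $\omega$ give $F_s^*-\bar F=O(M)$, $B-\omega\bar F=O(M)$ and $F_s^*\ge cn$. Hence $|f_s(X)-\omega|\le C(|y_s(X)-B|+M)/n$, which bounds the last term. □

For $\epsilon<1$, the functions $t\mapsto t\pm\epsilon(\sqrt n+|t|)$ are increasing. The estimate of Lemma 4.2 therefore survives taking a minimum over $s$ and a maximum over $X$. In each case, if one of the two quantities compared is $B+\tilde O(\sqrt n)$, then they differ by $\tilde O(1)$.

### 4.3 Critical levels

For a non-empty $\Omega$, define
$$H_\tau(\Omega)=\min_{p\in\mathbb R}\Big\{p+\frac1{2K_\tau}\sum_{s\in\Omega}(g_s^\tau-p)_+^2\Big\},\qquad H=H_v+H_a.\tag{4}$$
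The minimizer $p_\tau(\Omega)$ is the unique solution of $\sum_{s\in\Omega}(g_s^\tau-p)_+=K_\tau$. Thus $\mu^\tau_s=(g_s^\tau-p_\tau(\Omega))_+/K_\tau$ defines a probability vector $\mu^\tau$ on $\Omega$. Completing squares gives
$$H_\tau(\Omega)=p_\tau(\Omega)+\frac{K_\tau}2\|\mu^\tau\|^2=\max_\mu\Big\{\mu\cdot g^\tau-\frac{K_\tau}2\|\mu\|^2\Big\},\tag{5}$$
where $\mu$ ranges over probability vectors on $\Omega$, and the maximum is attained at $\mu^\tau$.

The function $H_\tau$ is non-decreasing in $\Omega$. If $\Omega$ contains all $s$ with $g_s^\tau>p_\tau(S)$, then $p_\tau(\Omega)=p_\tau(S)$ and $H_\tau(\Omega)=H_\tau(S)$.

For a constant $\alpha$, put
$$\Lambda_\tau(\alpha)=D_\tau\sqrt n\,(t_\tau+\alpha/L),\qquad T_\tau(\alpha)=\{s:g_s^\tau>\Lambda_\tau(\alpha)\},\qquad T(\alpha)=T_v(\alpha)\cup T_a(\alpha).$$

**Lemma 4.3.**

*(i) $J^*=\Theta\big(\sqrt{n\ln(2+m/\sqrt n)}\big)$. If $m/\sqrt n\to\infty$, then $J^*\sim(\kappa_v+\kappa_a)\sqrt{2n\ln(m/\sqrt n)}$.*

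*(ii) Whp, $\Lambda_\tau(-1)\le p_\tau(S)\le\Lambda_\tau(1)$.*

*(iii) For each fixed $\alpha$, whp $|T(\alpha)|=(1+o(1))J^*$.*

**Proof:** (i) By (A4), $-C\le t_\tau=O(\sqrt L)$. On $[-C,\infty)$ we have $G(t)/e(t)=\Theta(1+t_+)$, and $G(t)/e(t)\sim t$ as $t\to\infty$. Together with (1), this gives the order of $J^*$.

If $m/\sqrt n\to\infty$, both $t_\tau$ are asymptotic to $t=\sqrt{2\ln(m/\sqrt n)}$, and $mG(t_\tau)\sim\kappa_\tau\sqrt n\,t$. Fix $\varrho'\in(\varrho,1)$. Then
$$\mathbb P(Z_v+Z_a>t_v+t_a)\le\exp\Big(-(1+o(1))\frac{t^2}{1+\varrho'}\Big)=o(G(t_\tau)).\tag{6}$$
So the overlap of the two events in (1) is negligible.

(ii) We use Cramér's theorem [16, Chapter VIII], together with the Berry–Esseen bound for negative arguments. A sum of $n$ independent, centered, uniformly bounded variables with total variance $\varsigma^2\ge cn$ exceeds $\varsigma x$ with probability $G(x)\big(1+O((1+x_+)^3/\sqrt n)\big)$, uniformly for $x\le n^{1/6}$.

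Condition on the nominal data, and let $\hat g_s^\tau=g_s^\tau/(D_\tau\sqrt n)$. Whp the conditional variances and covariance of $\hat g_s^v,\hat g_s^a$ are $1$, $1$ and $\varrho$, up to $\tilde O(n^{-1/2})$. Hence
$$\mathbb P(\hat g_s^\tau>x)=G(x)\big(1+\tilde O(n^{-1/2})\big)\qquad(x\le L).\tag{7}$$
For $x>L$, Hoeffding's inequality bounds the probability by $\exp(-cx^2)$, which is negligible.

Let $x=t_\tau\pm1/L$. Integrating (7) shows that $\sum_s(\hat g_s^\tau-x)_+$ has mean $m\,e(x)+\tilde O(1)$ and variance $\tilde O(\sqrt n)$. Since $e'=-G$, the number $m\,e(x)$ lies at least $c\sqrt n/L$ below $\kappa_\tau\sqrt n$ for the plus sign, and at least that far above it for the minus sign. As $K_\tau/(D_\tau\sqrt n)=\kappa_\tau\sqrt n$, Chebyshev's inequality proves (ii).

(iii) Conditionally, $|T(\alpha)|$ is binomial, so it suffices to show that its mean is asymptotic to $J^*$. By passing to subsequences, we may assume that $m/\sqrt n$ has a finite or infinite limit. In the finite case the $t_\tau$ converge, and the bivariate central limit theorem applies. In the infinite case, (7) and $G(t_\tau+\alpha/L)\sim G(t_\tau)$ handle each type separately. Bernstein's inequality for $\hat g_s^v+\hat g_s^a$ bounds the overlap as in (6). □

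## 5. The scenario relaxations

We call $\Omega$ *moderate* if $\sqrt n/L\le|\Omega|\le L\sqrt n$. The results of this section hold for all moderate sets simultaneously, so $\Omega$ may depend on the instance in any way.

Let $\rho=Ln^{-1/4}$. Inserting the uniform vector in (5) and using (2), we obtain for moderate $\Omega$
$$|H_\tau(\Omega)|,\ \ K_\tau\|\mu^\tau\|^2,\ \ |p_\tau(\Omega)|\ =O(L\sqrt n),\qquad\text{and hence}\quad\|\mu^\tau\|=o(\rho).\tag{8}$$

### 5.1 The optimal value

For $\xi=(\mu,\nu,\gamma)\in\mathbb R^S\times\mathbb R^S\times\mathbb R$, put
$$P_i=\sum_s\mu_su_i^s,\qquad Q_i=\gamma+\sum_s\nu_sw_i^s,\qquad \eta_i=v_iP_i-\lambda a_iQ_i,$$
and
$$\Psi(\xi)=\max_{X\in[0,1]^n}(r+\eta)\cdot(X-X^0)=\sum_i\psi_i,\qquad\psi_i=(r_i+\eta_i)_+-(r_i+\eta_i)x_i^0.$$
The function $\Psi$ is convex and $\Psi(0)=0$.

**Lemma 5.1.** *Whp, for all $\xi$ with $\|\xi\|\le\rho$ in which $\mu$ and $\nu$ are supported on a common set of at most $L\sqrt n$ scenarios,*
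$$\Psi(\xi)=\tfrac12\big(K_v\|\mu\|^2+K_a\|\nu\|^2+nh\gamma^2\big)+\tilde O(n^{3/8}).$$

**Proof:** First fix $\xi$ with $\|\xi\|\le\rho$. The $\psi_i$ are then independent and identically distributed, and we drop the index $i$. Let $\zeta=|P|+|Q|$. Hoeffding's inequality gives $(\mathbb E\zeta^j)^{1/j}\le C\sqrt j\,\rho$ for all $j\ge1$.

The function $\Phi(\alpha,\beta)=\mathbb E(\alpha v-\beta a)_+$ is Lipschitz on $\mathbb R^2$, and it equals $\alpha\varphi(\beta/\alpha)$ near $(1,\lambda)$. Since $(P,Q)$ is independent of $(v,a)$,
$$\mathbb E[\psi\mid P,Q]=\Phi(1+P,\lambda+\lambda Q)-\Phi(1,\lambda)-\nabla\Phi(1,\lambda)\cdot(P,\lambda Q)=\frac h2(P-Q)^2+O(\zeta^3).$$
For small $\zeta$ this is Taylor's formula. For $\zeta$ above a constant it follows from the Lipschitz property. In the same way, $\mathbb E[\psi\mid P,Q]\le C\zeta^2$. Taking expectations shows that $\mathbb E\Psi(\xi)$ is the claimed quadratic form plus $O(n\rho^3)=\tilde O(n^{1/4})$.

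Since $0\le\psi\le|\eta|\le C\zeta$, we have for $j\ge2$
$$\mathbb E\psi^j\le C^j\,\mathbb E\zeta^{j+1}\le j!\,(C'\rho)^{j-2}\,C'\rho^3 .$$
Bernstein's inequality under this moment condition [17, Theorem 2.10] gives
$$\mathbb P\Big(|\Psi(\xi)-\mathbb E\Psi(\xi)|>C\big(\sqrt{n\rho^3U}+\rho U\big)\Big)\le2\exp(-U).$$

There are $\exp(O(L^2\sqrt n))$ admissible vectors $\xi$ whose coordinates are multiples of $n^{-3}$. Take $U=CL^2\sqrt n$ with $C$ large. A union bound then gives a deviation of $\tilde O(n^{3/8})$ at all these vectors. Rounding the coordinates of any other admissible $\xi$ towards zero changes both $\Psi$ and the quadratic form by $o(1)$. □

**Proposition 5.2.** *Whp, every moderate $\Omega$ satisfies $z(\Omega)=B-H(\Omega)+\tilde O(n^{3/8})$.*

**Proof:** Consider the linear program
$$z_{LP}=\max\Big\{\min_{s\in\Omega}y_s(X):X\in[0,1]^n,\ A^s\cdot X\le b\ \ \forall s\in\Omega\Big\}.$$
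Give the profit constraints multipliers $\mu_s$ and the weight constraints multipliers $\lambda\nu_s$. Here $\mu$ is a probability vector on $\Omega$ and $\nu\ge0$ is supported on $\Omega$. Put $\gamma=\sum_s\nu_s-1$ and $\xi=(\mu,\nu,\gamma)$. By duality, $z_{LP}$ is the minimum of
$$\Gamma=\lambda(1+\gamma)b-\mu\cdot\delta+\sum_i(r_i+\eta_i)_+=B+\gamma d-\mu\cdot g^v-\nu\cdot g^a+\Psi(\xi).$$
At $(\mu,\nu)=(\mu^v,\mu^a)$, Lemma 5.1, (5) and (8) give $\Gamma=B-H(\Omega)+\tilde O(n^{3/8})$. In particular, $z_{LP}\le B+O(L\sqrt n)$.

Suppose that $\|\xi\|>\rho$. Convexity and Lemma 5.1 give
$$\Psi(\xi)\ge\frac{\|\xi\|}\rho\,\Psi\Big(\frac{\rho\,\xi}{\|\xi\|}\Big)\ge cn\rho\|\xi\|.$$
The three linear terms total at most $2M(1+\|\xi\|)$ in absolute value. Hence $\Gamma\ge B+c'L^2\sqrt n$, and $\xi$ is not a minimizer.

Suppose that $\|\xi\|\le\rho$, so that $|\gamma|\le\rho$. Apply Lemma 5.1 and drop the non-negative term in $\gamma^2$. Dropping $\gamma d$ and replacing $\nu$ by the probability vector $\nu/(1+\gamma)$ costs $O(\rho M+n\rho^3)=\tilde O(n^{1/4})$. By (5), $\Gamma\ge B-H(\Omega)-\tilde O(n^{3/8})$. This proves the formula for $z_{LP}$.

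We now pass to the integer problem. If $X$ is feasible for the relaxation, then $bX/(b+1)$ is feasible for the linear program. So $\min_{s\in\Omega}y_s(X)\le z_{LP}+O(1)$.

Conversely, an optimal vertex has at most $2|\Omega|$ fractional coordinates. Round them independently, preserving their means. With positive probability, all profits and weights for $s\in\Omega$ change by $O(\sqrt{|\Omega|L})=\tilde O(n^{1/4})$. If a capacity constraint is now violated, the nominal weight of the solution is at least $b/2\ge cn$. The solution then contains at least $cn/2$ items with $a_i\ge c/2$, each weighing at least $(1-\sigma)c/2$ in every scenario. Deleting $\tilde O(n^{1/4})$ of them restores feasibility at a loss of $\tilde O(n^{1/4})$. Lemma 4.2 transfers both bounds to $z(\Omega)$. □

### 5.2 The optimal solutions

Given a solution $X$ and a number $y$, define the *margins* $q_v=V\cdot X-y$ and $q_a=\lambda(b-A\cdot X)$. The definitions of the scores give, for every scenario $s$,
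$$\begin{aligned}y-y_s(X)&=g_s^v-q_v-(V^s-V)\cdot(X-X^0),\\ \lambda(A^s\cdot X-b)&=g_s^a-q_a+\lambda(A^s-A)\cdot(X-X^0).\end{aligned}\tag{9}$$
We also define $\Delta(X)=\sum_i(v_i+a_i)|x_i-x_i^0|$.

**Proposition 5.3.** *Whp, the following holds for every moderate $\Omega$. If $X$ is feasible for the relaxation and $y=\min_{s\in\Omega}\tilde f_s(X)\ge z(\Omega)-\tilde O(n^{3/8})$, then*
$$q_\tau=p_\tau(\Omega)+\tilde O(n^{7/16})\quad\text{for both types},\qquad\Delta(X)=\tilde O(n^{3/4}).$$

**Proof:** Let $\ell=r\cdot(X^0-X)=\sum_i|r_i||x_i-x_i^0|$. Substitution and Proposition 5.2 give
$$\ell+q_v+q_a=B-y=H(\Omega)+\tilde O(n^{3/8}).\tag{10}$$

By Lemma 4.2, both left-hand sides of (9) are at most $\tilde O(1)$ for $s\in\Omega$. Multiply the two equations by the entries of $\mu=(1+\alpha_v)\mu^v$ and $\nu=(1+\alpha_a)\mu^a$, respectively, where $|\alpha_\tau|\le1$, and add. With $\eta$ belonging to $\xi=(\mu,\nu,0)$, we obtain
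$$\sum_s\mu_s(g_s^v-q_v)+\sum_s\nu_s(g_s^a-q_a)\le\eta\cdot(X-X^0)+\tilde O(1)\le\ell+\Psi(\xi)+\tilde O(1).$$
By (8), Lemma 5.1 applies to $\xi$. We also have $\mu^\tau\cdot g^\tau=p_\tau(\Omega)+K_\tau\|\mu^\tau\|^2$. Rearranging with (5) yields
$$\ell+q_v+q_a\ge H(\Omega)+\sum_\tau\Big[\alpha_\tau\big(p_\tau(\Omega)-q_\tau\big)-\frac{\alpha_\tau^2}2K_\tau\|\mu^\tau\|^2\Big]-\tilde O(n^{3/8}).$$
Choose $\alpha_\tau=\pm n^{-1/16}$ with the sign of $p_\tau(\Omega)-q_\tau$. Comparison with (10), using (8), proves the first claim.

It follows from (8) and (10) that $\ell=\tilde O(\sqrt n)$. With $\epsilon=n^{-1/4}$,
$$\sum_ia_i|x_i-x_i^0|\le\frac\ell\epsilon+\sum_ia_i\mathbf 1_{|r_i|\le\epsilon a_i}.$$
The last sum depends only on the nominal data and has mean $n(\varphi'(\lambda+\epsilon)-\varphi'(\lambda-\epsilon))=O(n^{3/4})$. By Markov's inequality it is whp at most $Ln^{3/4}$. The inequality $v_i\le\lambda a_i+|r_i|$ completes the proof. □

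## 6. The number of scenarios

### 6.1 A lower bound for every selection rule

**Proposition 6.1.** *Fix $\varepsilon\in(0,1)$. Whp, every non-empty $\Omega$ with $|\Omega|\le(1-\varepsilon)J^*$ satisfies $z(\Omega)\ge z(S)+c\,\varepsilon\sqrt n/L^2$.*

**Proof:** Enlarging $\Omega$ cannot increase $z(\Omega)$, and $\sqrt n/L=o(J^*)$. We may therefore assume that $\Omega$ is moderate. By Lemma 4.3(iii), $\Omega$ misses at least $\varepsilon J^*/3$ scenarios of $T_\tau(2)$ for some type $\tau$. By Lemma 4.3(ii), each of them has $g_s^\tau-p_\tau(S)\ge D_\tau\sqrt n/L$. Taking $p=p_\tau(S)$ in (4) gives
$$H_\tau(\Omega)\le H_\tau(S)-\frac{\varepsilon J^*}3\cdot\frac{D_\tau^2n}{2K_\tau L^2}\le H_\tau(S)-c\,\varepsilon\frac{\sqrt n}{L^2}.$$
For the other type we use monotonicity. The set $T(-1)$ is moderate and $H(T(-1))=H(S)$. Applying Proposition 5.2 to both $\Omega$ and $T(-1)$ gives
$$z(\Omega)\ge z(T(-1))+c\,\varepsilon\sqrt n/L^2-\tilde O(n^{3/8}).$$
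The claim follows because $z(T(-1))\ge z(S)$. □

### 6.2 The scenario-relaxation algorithm

The algorithm inspects every scenario in every iteration, so its solutions depend on scenarios outside $\Omega$. The next lemma shows that this dependence is harmless.

**Lemma 6.2.** *Whp, in every iteration and for every $s$ outside the current set $\Omega$, the current solution satisfies*
$$|(V^s-V)\cdot(X-X^0)|+|(A^s-A)\cdot(X-X^0)|\le C\sqrt{L\,\Delta(X)}.$$

**Proof:** By (A3), the capacity can take at most $2nR+1$ values. Fix such a value $b'$, a scenario $s$, a starting set that avoids $s$, and an iteration number $j\le m$. There are $(nm)^{O(1)}$ such choices.

Run the algorithm on $S\setminus\{s\}$ with capacity $b'$, discarding runs in which a denominator of the relative regret is zero. The $j$-th solution of this run, if it exists, depends only on the nominal data and the other scenarios. Conditionally on these, Hoeffding's inequality gives the stated bound except with probability $(nm)^{-C'}$, where $C'$ grows with $C$. Whp the bound therefore holds for all choices.

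Deleting a scenario that is not selected in an iteration changes neither the type of that iteration nor the selected scenarios. Until $s$ is added, the actual run thus coincides with the auxiliary run that has $b'=b$ and the same starting set. □

**Theorem 6.3.** *Assume (A1)–(A4), and fix $k\ge 1$, $\varepsilon\in(0,1)$ and one of the three criteria. Whp,*
$$(1-\varepsilon)J^*\le J_{\min}\le J_{\rm alg}\le(1+\varepsilon)J^*,$$
*where $J^*$ is given by (1). This number is of order $\sqrt{n\ln(2+m/\sqrt n)}$, and it is asymptotic to $(\kappa_v+\kappa_a)\sqrt{2n\ln(m/\sqrt n)}$ if $m/\sqrt n\to\infty$.*

**Proof:** By Lemma 4.3 and Proposition 6.1, only the last inequality remains. Consider an iteration that begins with a moderate $\Omega$. Combining (9), Proposition 5.3, Lemma 6.2 and Lemma 4.2, we obtain for every $s\notin\Omega$
$$\begin{aligned}z(\Omega)-\tilde f_s(X)&=g_s^v-p_v(\Omega)+\tilde O(n^{7/16}),\\ \lambda(\hat A^s\cdot X-b)&=g_s^a-p_a(\Omega)+\tilde O(n^{7/16}).\end{aligned}\tag{11}$$
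The left-hand sides are the violations by which the algorithm ranks the scenarios. The errors are $o(\sqrt n/L)$, so they are small compared with the gap $\Lambda_\tau(-1)-\Lambda_\tau(-2)$.

Suppose that such an iteration has type $\tau$ and adds a scenario $s\notin T_\tau(-2)$. By (11), every scenario in $T_\tau(-1)\setminus\Omega$ is more violated than $s$, so it is added as well. From then on, $p_\tau(\Omega)=p_\tau(S)\ge\Lambda_\tau(-1)$. By (11) again, as long as $\Omega$ is moderate, no scenario outside $T_\tau(-2)$ has a violation of type $\tau$. The supposed event therefore occurs at most once for each type. In total, these iterations add at most $2k$ scenarios outside $T(-2)$.

When $|\Omega|$ first reaches $\sqrt n/L$, it is at most $\sqrt n/L+k$. After each subsequent iteration that begins with a moderate set,
$$|\Omega|\le\sqrt n/L+3k+|T(-2)|=(1+o(1))J^*<L\sqrt n.$$
By induction, $\Omega$ remains moderate and satisfies this bound until the algorithm stops. □

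### 6.3 Consequences

When the nominal data and the distributions are known, the relevant scenarios can be identified in advance.

**Corollary 6.4.** *Under (A1)–(A4), whp the solution computed for the single relaxation $\Omega=T(-2)$, which has $(1+o(1))J^*$ scenarios, is feasible and optimal for the full instance.*

**Proof:** Membership in $T(-2)$ depends only on the nominal data and the scenario concerned. If $s\notin T(-2)$, deleting $s$ therefore leaves this set unchanged. The proof of Lemma 6.2 applies to the computed solution, so (11) holds. Since $p_\tau(\Omega)=p_\tau(S)\ge\Lambda_\tau(-1)$, no scenario outside $\Omega$ is violated. □

Define the *risk* of a solution as the probability, given the instance, that it exceeds the capacity $b$ under a new scenario drawn according to (A2) and rounded as in (A3).

**Corollary 6.5.** *Under (A1)–(A4), whp every optimal solution of the full instance has risk $(1+o(1))G(t_a)$, for each of the three criteria. In particular, for fixed $\alpha\in(0,1)$, the risk tends to $\alpha$ in probability if*
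$$m\sim\frac{\kappa_a\sqrt n}{e(G^{-1}(\alpha))}.$$

**Proof:** The final set of the algorithm is sufficient and moderate. Proposition 5.2 and the monotonicity of $H$ give
$$z(S)\ge B-H(S)-\tilde O(n^{3/8})=z(T(-1))-\tilde O(n^{3/8}).$$
Proposition 5.3 with $\Omega=T(-1)$ thus applies to every optimal $X$. It gives $q_a=p_a(S)+\tilde O(n^{7/16})$ and $\Delta(X)=\tilde O(n^{3/4})$.

For a new scenario $s$, (9) and Hoeffding's inequality now yield
$$\lambda(\hat A^s\cdot X-b)=g_s^a-p_a(S)+\tilde O(n^{7/16}),$$
except with probability $(nm)^{-2}=o(G(t_a))$. Up to this probability, the risk lies between the conditional probabilities of $g_s^a>\Lambda_a(2)$ and $g_s^a>\Lambda_a(-2)$. By (7), both are asymptotic to $G(t_a)$. The last statement follows from (1). □

**Corollary 6.6.** *Under (A1)–(A4) with $m\le n^{O(1)}$, Algorithm 1 can be implemented so that whp it solves the instance exactly in time $\exp(O(\sqrt n\,\ln^{3/2}n))$.*

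**Proof:** Each $F_s^*$ can be computed in polynomial time, because $R\le n^{O(1)}$. As in the dynamic program of [1, Lemma 4.7], a relaxation can be solved by listing, item by item, all attainable vectors of profits and weights. There are at most $(2nR+1)^{2|\Omega|}$ such vectors. By Theorem 6.3, both $|\Omega|$ and the number of iterations are $O(\sqrt{n\ln n})$. □

## 7. Numerical illustration

We evaluate the constants for absolute robustness and the distributions of [1]. Here $(v,a)$ is uniform on the unit square, and $u$ and $w$ are uniform on $[-\sigma_v,\sigma_v]$ and $[-\sigma_a,\sigma_a]$. We have $\varphi''(\beta)=1/3$ for $\beta\le1$ and $\varphi''(\beta)=1/(3\beta^3)$ for $\beta\ge1$, so (A1) holds.

For $\theta\ge1/3$ we find $\lambda=3(1-\theta)/2$ and $h=\lambda^2/3$, while
$$\mathbb E[v^2\mathbf 1_{v>\lambda a}]=\frac{4-\lambda^3}{12},\qquad\mathbb E[a^2\mathbf 1_{v>\lambda a}]=\frac{4-3\lambda}{12}.$$
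Consequently, $\varrho=0$ and
$$\kappa_v=\frac{2\lambda^2\sigma_v}{3\sqrt{4-\lambda^3}},\qquad\kappa_a=\frac{2\lambda\sigma_a}{3\sqrt{4-3\lambda}}.$$

| $\theta$ | $\kappa_v$ | $\kappa_a$ | $J^*$, $m=100$ | $J^*$, $m=1\,000$ | $J^*$, $m=10\,000$ |
|---|---|---|---|---|---|
| 0.4 | $0.299\,\sigma_v$ | $0.526\,\sigma_a$ | 60 | 110 | 150 |
| 0.8 | $0.030\,\sigma_v$ | $0.114\,\sigma_a$ | 17 | 24 | 30 |

Table 1: The constants, and approximate values of $J^*$ for $n=10\,000$ and $\sigma_v=\sigma_a=0.6$.

The entries are evaluations of formula (1), not measurements. A hundredfold increase in $m$ multiplies $J^*$ by less than three, whereas halving the capacity multiplies it by three to five. This is consistent with both empirical observations of [1] mentioned in the introduction, although we prove no lower bound on running times.

## 8. Summary and conclusions

For random robust knapsack problems satisfying (A1)–(A4), we have determined the asymptotic number of scenarios needed to reproduce the optimal value under each of three robustness criteria. It grows as the square root of the number of items, and only as the square root of the logarithm of the number of scenarios. Adding the most violated scenarios is asymptotically optimal: no selection rule, whatever its running time, saves a constant fraction of them. The same analysis identifies the relevant scenarios in advance and gives the probability that an optimal solution is infeasible under a new scenario.

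The proofs use the independence of the perturbations and the smooth distribution of the ratios. We leave open the corresponding laws for correlated perturbations and for data with a fixed integer range.
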